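# A Short Proof of the Quality Guarantee of Query-Aware Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

QALSH is a hashing scheme of Huang, Feng, Zhang, Fang and Ng for approximate nearest neighbor search in Euclidean space. Their main theorem states that, with their choice of parameters, it answers a fixed query within ratio $c^2$ with probability at least $\frac12-\delta$. The usual proof treats a decision problem at a fixed radius and then transfers the result to a sequence of growing radii.

In this paper, we give a proof that has no fixed-radius stage. Each object is compared only with its own distance to the query, and the resulting estimate serves all radii at once. The proof consists of one binomial estimate and one chain of inequalities. For the algorithm as published, which completes each round before testing for termination, it gives the stronger ratio $c$. The parameters and the success probability are unchanged, every real $c>1$ is allowed, and no lower bound on distances is needed.

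## 1. INTRODUCTION

Nearest Neighbor (NN) search asks for the data object closest to a query. Since exact search is expensive in high dimensions, one often settles for a $c$-Approximate Nearest Neighbor ($c$-ANN), whose distance exceeds the optimum by a factor of at most $c$.

Locality-Sensitive Hashing (LSH) [7, 1] is a standard approach to this problem. The scheme QALSH of Huang et al. [6], which builds on C2LSH [3], projects the data onto $m$ random lines and widens an interval around the query on each line. An object becomes a candidate once it lies in enough of these intervals. The search stops when it has either one close candidate or many candidates. Theorem 1 of [6] states that the best candidate is then a $c^2$-ANN with probability at least $\frac12-\delta$.

The usual proof of such a guarantee fixes a radius $R$ and calls an object near or far according to $R$. It shows that a near object probably becomes a candidate and that few far objects do. However, the algorithm stops at a radius that depends on the random lines, so a second argument must connect that radius to a fixed one. This argument rounds the NN distance to a power of $c$. It assumes a normalization of distances and loses a factor $c$.

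We avoid the second argument by looking at the *entry radius* of an object, the smallest radius at which it is a candidate. An object at distance $s$ is a false positive at *some* radius exactly when its entry radius is below $s/c$. Hence bounding the false positives of all radii together costs no more than bounding those of one radius. Once this is done, having many candidates implies having a close candidate, and the two ways of stopping are handled together.

In summary, we give a self-contained proof that the published QALSH algorithm, with its original parameters, answers any fixed query within ratio $c$ with probability at least $\frac12-\delta$. This contains Theorem 1 of [6]. The whole argument is Lemma 2 and Theorem 1 below. Its tools are Markov's inequality and the binomial tail bound, and we prove the latter in Appendix A.

Section 2 fixes the notation, Section 3 introduces the entry radius, and Section 4 recalls the algorithm. Section 5 proves the theorem, compares the proof with earlier ones, and gives two extensions. Section 6 covers related work, and Section 7 concludes.

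## 2. PRELIMINARIES

### 2.1 Problem Setting

Fix a database $D$ of $n\ge1$ objects in $\mathbb R^d$, a query $q\in\mathbb R^d$, and a real number $c>1$. Write $\|o,q\|$ for Euclidean distance, and let $o^*\in D$ be a fixed nearest neighbor of $q$. An object $o\in D$ is a $c$-ANN if $\|o,q\|\le c\|o^*,q\|$. All probabilities are over the hash functions, which are drawn independently of $D$ and $q$.

### 2.2 Query-Aware LSH Family

Let $\vec a_1,\dots,\vec a_m\in\mathbb R^d$ have independent $\mathcal N(0,1)$ entries, and put $h_i(o)=\vec a_i\cdot o$. Fix a bucket width $w>0$. The *collision number* of $o$ at a real radius $R\ge0$ is

$$\#Col_R(o)=\bigl|\{\,i:\ |h_i(o)-h_i(q)|\le wR/2\,\}\bigr|.$$

For $X\sim\mathcal N(0,1)$, let

$$p_1=\Pr\bigl[|X|\le \tfrac w2\bigr],\qquad p_2=\Pr\bigl[|X|\le \tfrac w{2c}\bigr].$$

Throughout the paper, the parameters satisfy

$$p_2<\alpha<p_1,\quad 0<\beta<1,\quad 0<\delta<\tfrac12,\quad m\ge\max\left(\frac{\ln(1/\delta)}{2(p_1-\alpha)^2},\ \frac{\ln(2/\beta)}{2(\alpha-p_2)^2}\right).\tag{1}$$

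These are the conditions of [6], where $m$ is the smallest such integer. The collision threshold is $l=\lceil\alpha m\rceil$, so $1\le l\le m$. An object is *frequent at radius $R$* if $\#Col_R(o)\ge l$, or equivalently if $\#Col_R(o)\ge\alpha m$.

### 2.3 Binomial Tails

LEMMA 1 (Hoeffding [5]). *Let $Y\sim\mathrm{Bin}(m,p)$ with $0<p<1$, and let $\varepsilon>0$. Then $\Pr[Y\ge(p+\varepsilon)m]$ and $\Pr[Y\le(p-\varepsilon)m]$ are each at most $e^{-2m\varepsilon^2}$.*

## 3. ENTRY RADIUS

In this section we attach one number to each object and show that it is usually comparable to the object's distance from $q$.

*Definition 1.* The *entry radius* $\tau(o)$ is the $l$-th smallest of the $m$ numbers $\frac2w|h_i(o)-h_i(q)|$. Thus $o$ is frequent at radius $R$ if and only if $\tau(o)\le R$. We call $o$

- *late* if $\tau(o)>\|o,q\|$;
- *early* if $\tau(o)<\|o,q\|/c$.

LEMMA 2. *Under (1), each object is late with probability at most $\delta$ and early with probability at most $\beta/2$.*

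PROOF. Let $s=\|o,q\|$. If $s=0$, then $\tau(o)=0$ and $o$ is neither late nor early. Otherwise the variables $(h_i(o)-h_i(q))/s$ are independent $\mathcal N(0,1)$, so

$$\#Col_s(o)\sim\mathrm{Bin}(m,p_1),\qquad \#Col_{s/c}(o)\sim\mathrm{Bin}(m,p_2).$$

A late object is not frequent at radius $s$, and an early object is frequent at radius $s/c$. By Lemma 1 and (1),

$$\begin{aligned}
\Pr[o\text{ is late}]&\le\Pr[\#Col_s(o)\le\alpha m]\le e^{-2m(p_1-\alpha)^2}\le\delta,\\
\Pr[o\text{ is early}]&\le\Pr[\#Col_{s/c}(o)\ge\alpha m]\le e^{-2m(\alpha-p_2)^2}\le\beta/2.\qquad\square
\end{aligned}$$

## 4. THE QALSH SCHEME

We restate Algorithm 1 of [6], omitting the $B^+$-trees that compute the collision numbers.

**Algorithm 1** QALSH

```
1: R = 1
2: loop
3:    C = the set of objects that are frequent at radius R
4:    if T1 or T2 holds, return an object of C nearest to q
5:    replace R by a radius that is at least cR
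6: end loop
```

**Terminating conditions.**

- $\mathcal T_1$: some $o\in C$ has $\|o,q\|\le cR$.
- $\mathcal T_2$: $|C|\ge\beta n$.

In [6], the set $C$ is accumulated over the rounds. This gives the set in Line 3, since a frequent object stays frequent as $R$ grows.

**Update of the radius.** The rule in [6] uses a median of projected distances to select a larger power of $c$, so it is an instance of Line 5. We allow any rule, including one that depends on the hash values. The algorithm always stops, because $C=D$ once $R\ge\max_o\tau(o)$. Either terminating condition makes $C$ nonempty.

## 5. THEORETICAL ANALYSIS

In this section we first prove the guarantee and compare the proof with earlier ones. We then apply the same argument to two variants of the algorithm.

### 5.1 Bound on Approximation Ratio

THEOREM 1. *Fix $D$, $q$, $c>1$ and $w>0$, and assume (1). With probability at least $\frac12-\delta$, Algorithm 1 returns a $c$-ANN of $q$, and in particular a $c^2$-ANN.*

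PROOF. By Lemma 2, the expected number of early objects is at most $\beta n/2$. By Markov's inequality, this number reaches $\beta n$ with probability at most $\frac12$. Also, $o^*$ is late with probability at most $\delta$. So the following event has probability at least $\frac12-\delta$:

$$\mathcal E:\quad\text{fewer than }\beta n\text{ objects are early, and }o^*\text{ is not late.}$$

Assume $\mathcal E$, and consider the final $R$ and $C$. Some $o\in C$ has $\|o,q\|\le cR$. Under $\mathcal T_1$ this is given. Under $\mathcal T_2$, some $o\in C$ is not early, so $\|o,q\|\le c\,\tau(o)\le cR$.

If $o^*\in C$, the answer is exact. Otherwise $R\le\tau(o^*)$, and therefore

$$\|o,q\|\ \le\ cR\ \le\ c\,\tau(o^*)\ \le\ c\,\|o^*,q\|.$$

The returned object is at least as close to $q$ as $o$ is. $\square$

### 5.2 Comparison of Proofs

The proof in [6] has four stages:

1. It proves locality sensitivity from the monotonicity of the collision probability (Lemma 2 there).
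2. It carries this property to the radii $c^k$ by virtual rehashing (Propositions 1–3).
3. It establishes two properties for the decision problem at a fixed radius (Lemma 3, whose proof refers to [3]).
4. It invokes Theorem 1 of [3] to pass from the decision problem to the search problem.

A compact version of the same route, for a different index, is the analysis of DB-LSH [12, Section V-A]. It bounds two events at a fixed radius, proves the decision procedure correct, and then rounds $\|o^*,q\|$ to a power of $c$ under the normalization $\|o^*,q\|\ge1$.

The proof above keeps the Hoeffding and Markov estimates of stage 3, which are due to [3]. It needs no decision problem, rehashed family, rounding or normalization. It also needs no separate treatment of skipped rounds, since it looks only at the last round.

One could shorten the usual proof by taking the fixed radius to be exactly $\|o^*,q\|$. That version would still divide the database into near and far objects, bound the collision probabilities of the far ones by monotonicity, and transfer the bound to the stopping radius. These steps are absent here. The two counts in Lemma 2 have exactly the laws $\mathrm{Bin}(m,p_1)$ and $\mathrm{Bin}(m,p_2)$, and the event $\mathcal E$ applies directly at every radius.

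### 5.3 Stopping Within a Round

The pseudocode of [6] completes each round, but its cost analysis charges for only $\beta n$ candidates. We therefore also consider stopping in the middle of a round.

PROPOSITION 1. *Under the hypotheses of Theorem 1, suppose that collisions are counted one at a time, that the search stops as soon as $|C|\ge\beta n$, and that $\mathcal T_1$ is tested after each complete round. Each of the following holds with probability at least $\frac12-\delta$.*

*(a) If collisions are counted in nondecreasing order of $|h_i(o)-h_i(q)|$ across all $m$ lines, the answer is a $c$-ANN.*

*(b) If the order within a round is arbitrary, the radii are $1,c,c^2,\dots$ with none skipped, and $\|o^*,q\|\ge1/c$, the answer is a $c^2$-ANN.*

PROOF. Assume $\mathcal E$. The proof of Theorem 1 covers a search that stops after a complete round. So suppose that $\mathcal T_2$ interrupts the round of radius $R$.

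(a) Let $w\rho/2$ be the last projected distance counted. Objects in $C$ have $\tau\le\rho$, and all other objects have $\tau\ge\rho$. Under $\mathcal T_2$, the proof of Theorem 1 uses only these two facts about the radius, so it applies with $\rho$ in place of $R$.

(b) Objects in $C$ have $\tau\le R$ and one of them is not early, so the answer lies within $cR$ of $q$. It suffices to show $R\le c\|o^*,q\|$. For $R=1$ this is assumed. For $R>1$, the round of radius $R/c$ was completed without stopping. If $R/c\ge\|o^*,q\|$, then $o^*$, which is not late, would have been frequent in that round and would have satisfied $\mathcal T_1$. Hence $R/c<\|o^*,q\|$. $\square$

### 5.4 Bound for c-k-ANN Search

For $1\le k\le n$, let $o_1^*,\dots,o_k^*$ be $k$ nearest neighbors of $q$ in order of distance. The $k$-neighbor version of Algorithm 1 [6, Section 4.3] stops after a round in which $C$ has $k$ objects within $cR$ of $q$, or $|C|\ge\beta n+k-1$. The first condition holds for all large $R$, so the search terminates. It returns the $k$ closest members $o_1,\dots,o_k$ of $C$, in order of distance.

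PROPOSITION 2. *Under the hypotheses of Theorem 1, with probability at least $\frac12-k\delta$, we have $\|o_j,q\|\le c\|o_j^*,q\|$ simultaneously for all $j\le k$.*

PROOF. As before, with probability at least $\frac12-k\delta$, fewer than $\beta n$ objects are early and none of $o_1^*,\dots,o_k^*$ is late. If $|C|\ge\beta n+k-1$, then more than $k-1$ members of $C$ are not early. So under either terminating condition, $o_1,\dots,o_k$ lie within $cR$ of $q$.

Fix $j$. If $o_1^*,\dots,o_j^*\in C$, then $\|o_j,q\|=\|o_j^*,q\|$. Otherwise $o_i^*\notin C$ for some $i\le j$, and

$$\|o_j,q\|\le cR\le c\,\tau(o_i^*)\le c\|o_i^*,q\|\le c\|o_j^*,q\|.\qquad\square$$

Using $\delta/k$ in place of $\delta$ in (1) restores the success probability $\frac12-\delta$.

## 6. RELATED WORK

LSH and its use through fixed-radius problems originate with Indyk and Motwani [7]. Datar et al. [1] construct LSH functions from Gaussian projections. Voting among random lines appears in MEDRANK [2]. The collision threshold, the form of (1), and the use of Hoeffding's and Markov's inequalities to analyze collision counts come from C2LSH [3]. The algorithm studied here is entirely due to Huang et al. [6].

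Ratio $c$ is already known for related algorithms. SRS [11] attains it by incremental search in a projected space. I-LSH [8] and EI-LSH [9] attain it by replacing geometric bucket expansion with an incremental scan. They are the closest earlier work to our improved ratio, and Proposition 1(a) is close to their setting, so we claim no priority for that part. Theorem 1 shows that the original rounds of QALSH give ratio $c$ as well. The step-by-step comparison in Section 5.2 is with the proofs in [6] and [12]; we have not made one with [8, 9].

The ingredients of our argument also have precedents. SRS and PDET-LSH [13] use the fact that the ratio of projected to true distance has the same law for every object. In their case its square is $\chi^2$-distributed, and $\tau(o)/\|o,q\|$ is the analogue for collision counting. The $c^2$ analysis of PDET-LSH also has a case in which the answer is exact. Error bounds for individual objects are used with a changing threshold in ADSampling [4], and Loh and Lee [10] make explicit that such bounds tolerate a radius depending on the randomness. Our contribution is to count the false positives of QALSH at each object's own scale, and to derive its guarantee from that count without a fixed-radius stage.

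## 7. CONCLUSIONS

In this paper, we derive the quality guarantee of QALSH from one event: the nearest neighbor is not late, and fewer than $\beta n$ objects are early. This event mentions no search radius, so it applies wherever the algorithm stops. For a fixed query, complete rounds and the original parameters, it gives ratio $c$ with probability at least $\frac12-\delta$, which contains the original $c^2$ guarantee.

## APPENDIX

## A. PROOF OF LEMMA 1

PROOF. This is the standard argument of [5]. Let $f(\lambda)=\ln(1-p+pe^\lambda)$, so that $\mathbb E\,e^{\lambda Y}=e^{mf(\lambda)}$. We have $f(0)=0$, $f'(0)=p$ and $f''=f'(1-f')\le\frac14$. Taylor's theorem gives $f(\lambda)\le p\lambda+\lambda^2/8$. Applying Markov's inequality to $e^{\lambda Y}$ with $\lambda=4\varepsilon$ yields

$$\Pr[Y\ge(p+\varepsilon)m]\le e^{m(f(\lambda)-\lambda(p+\varepsilon))}\le e^{m(\lambda^2/8-\lambda\varepsilon)}=e^{-2m\varepsilon^2}.$$

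For the lower tail, apply this bound to $m-Y\sim\mathrm{Bin}(m,1-p)$. $\square$
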